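# Vector-valued Learning with Many Classes: Tight Bounds and the Optimality of the Trace Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector-valued classifier has one output for each of $K$ classes, and $K$ may be as large as the sample size $n$. Li, Liu and Wang stated excess risk bounds over the trace-norm ball that are independent of $K$ and improve with unlabeled data. We determine how far such bounds can go for multi-class margin losses. Over the trace-norm ball, the margin class has Rademacher complexity $O(1/\sqrt n)$, with no logarithm of $K$, $n$ or the dimension $d$. An example built from algebraic-geometry codes shows that this cannot be extended: a unitarily invariant norm admits such a bound only if it is equivalent to the trace norm. For the Schatten $p$-norm with $1\le p<2$, the exact order is $\min\{d,\log K,\log n\}^{1-1/p}/\sqrt n$. This is also the minimax excess risk of regression on the largest output, for any number of unlabeled examples.

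## 1. Introduction

In vector-valued learning one fits a predictor $h(x)=W^\top\phi(x)$ with $K$ outputs. The leading example is multi-class classification, where the largest output determines the prediction [2].

Algorithms for large $K$ share information between outputs by penalizing the singular values of $W$, through the trace norm [3] or a tail sum [1, 4].

Theory has not shown what such penalties gain for margin losses. The best bound known to us is $O(\log^{3/2}(nK)/\sqrt n)$, and it is the same for every Schatten norm from the trace norm to the Frobenius norm [5]. Li, Liu and Wang [1] state much more for the trace-norm ball. With $u$ unlabeled examples and any bounded Lipschitz loss, their rate is $O(1/\sqrt{n+u}+1/n)$, independently of $K$, and it becomes $O(1/n)$ for finite-rank kernels.

This statement is too strong as it stands (Section 2.3). Its independence of $K$, however, is true for the multi-class loss used in [1], and it depends on the choice of the trace norm.

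**Upper bounds.** We bound the complexity of the margin class by tail sums of squared singular values. For the trace norm, the bound is $O(1/\sqrt n)$ with an absolute constant.

**Lower bounds.** The rate $O(1/\sqrt n)$ fails for every unitarily invariant norm that is not equivalent to the trace norm. For Schatten norms with $1\le p<2$, our upper and lower bounds match in $n$, $K$ and $d$. For regression on the largest output, the lower bound applies to all semi-supervised algorithms. When $K\ge n$, it persists with noise-free labels and a kernel of rank $O(\log n)$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 compares them with known bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2. Related Work

### 2.1. Statistical Properties of Multi-class Classification

Vector contraction [6] gives $O(\sqrt{K/n})$ for the margin class. Covering numbers in $\ell_\infty$ reduce the dependence on $K$ to a power of a logarithm, including for the trace-norm machine [5]. Some structure in the loss is necessary, since general Lipschitz losses behave much worse [7, 8].

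### 2.2. Statistical Properties of Maxima

Unions of $k$ concepts can multiply the VC dimension by $k\log k$ [9], even for halfspaces [10]. Attias and Kontorovich [11] prove upper bounds for maxima of norm-bounded affine functions, and lower bounds for unbounded ones. These lower bounds do not control the margin. To separate matrix norms, we must control the margin and the rank together.

### 2.3. Improvements on Previous Work

The analysis in [1] passes to the vector Rademacher complexity by contraction. Two obstacles arise.

**1) Sample size.** Contraction compares two complexities on the same sample, so it cannot replace $n$ by $n+u$. The classical two-point lower bound of order $1/\sqrt n$ holds even when the marginal is known; see [12].

**2) Number of classes.** For $d=1$ and constant inputs, the vector Rademacher complexity of the trace-norm ball already has order $\sqrt{K/n}$. A bound independent of $K$ needs another argument.

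Our upper bound uses PAC-Bayesian chaining [13], Gaussian perturbation of weights [14] and nets of low-rank matrices [15]. Its new step is a decomposition of $W$ that treats class frequencies as a second spectrum, alongside that of the kernel.

Our example tests point–line incidence by fingerprinting, as in communication complexity [16]. The use of algebraic-geometry codes to keep the alphabet bounded follows Rubinstein [17].

## 3. Problem Setting and Preliminaries

### 3.1. The Vector-valued Learning Framework

We identify each input with its feature vector $x\in\mathbb R^d$, where $\|x\|_2\le1$ and $d=\infty$ is allowed. The learner receives $n$ labeled examples from a distribution $\rho$ and $u$ unlabeled examples from its marginal. We assume $n,K\ge3$.

The matrix $W\in\mathbb R^{d\times K}$ has columns $w_k$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\Psi$ be a norm on finitely supported sequences that is invariant under permutations and sign changes, with $\Psi(1,0,\dots)=1$. Put
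$$
\|W\|_\Psi=\Psi(\sigma_1,\sigma_2,\dots),\qquad \mathcal H_\Psi=\{x\mapsto W^\top x:\|W\|_\Psi\le1\}.
$$
The choice $\Psi=\ell_p$ gives the Schatten norm $\|W\|_p$ and the class $\mathcal H_p$. The trace norm is $\|W\|_*=\|W\|_1$, and $\|W\|_\Psi\le\|W\|_*$ always holds.

### 3.2. Notations and Assumptions

The symbol $\lesssim$ hides absolute constants. We write
$$
q=\lceil\log\min\{n,K\}\rceil,\qquad \Lambda=\min\{d,q\}.
$$
The risk is $\mathcal E(h)=\mathbb E\,\ell(h(x),y)$. For a real-valued class on a sample $z_1,\dots,z_n$, the empirical Rademacher complexity is $\widehat{\mathcal R}(\mathcal F)=\frac1n\mathbb E_\epsilon\sup_{f}\sum_i\epsilon_if(z_i)$.

**Definition 1.** An *aggregator* is a function $F:\mathbb R^K\to\mathbb R$ that is convex, permutation invariant and $1$-Lipschitz for $\ell_\infty$.

**Assumption 1.** The loss has the form $\ell(v,y)=\chi_y(v_{c(y)},F_1(v),F_2(v))$. Here $c(y)\in[K]$, the functions $F_1,F_2$ are aggregators, and each $\chi_y:\mathbb R^3\to\mathbb R$ is $L$-Lipschitz.

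The assumption covers the following losses.

**1) Margin losses.** Let $F_1$ be the largest coordinate and $F_2$ the mean of the two largest. Then
$$
\operatorname{mar}(v,y):=v_y-\max_{k\ne y}v_k=\max\{2v_y-2F_2(v),\ v_y-F_1(v)\}.
$$
Every Lipschitz function of the margin therefore qualifies, including the ramp loss and the hinge loss of [1, 2].

**2) Cross-entropy.** The loss $\tau\log\sum_ke^{v_k/\tau}-v_y$ qualifies with $L=\sqrt2$ for every $\tau>0$.

**3) Regression on the largest output.** This is $\ell_{\max}(v,y)=|\max_kv_k-y|$ with $y\in[0,1]$.

**Definition 2.** Let $\mathfrak R_n(\Psi)$ be the supremum, over samples of size $n$, of $\widehat{\mathcal R}$ for the class $\{(x,y)\mapsto\operatorname{mar}(h(x),y):h\in\mathcal H_\Psi\}$. For the loss $\ell_{\max}$, let
$$
\mathfrak M_{n,u}(\Psi)=\inf_{\widehat h}\sup_\rho\Big(\mathbb E\,\mathcal E(\widehat h)-\inf_{h\in\mathcal H_\Psi}\mathcal E(h)\Big).
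$$
The infimum is over all semi-supervised learners, whose output need not belong to $\mathcal H_\Psi$.

## 4. Theoretical Analysis

We first give an upper bound, then the example, and finally the exact rates that follow from the two.

### 4.1. General Bound by Tail Sums of Singular Values

Define
$$
T_\theta(W)=\Big(\sum_{j\ge\theta}\sigma_j^2\Big)^{1/2},\qquad
\kappa_s=\sqrt{\min\{2^s,q\}}\,\Big(1+\log_+\frac{2^s}{q}\Big),\qquad
\Phi(W)=\sum_{s\ge0}\kappa_sT_{2^s}(W).
$$

**Theorem 1 (Complexity of aggregated outputs).** For every aggregator $F$, every set $\mathcal W$ of matrices and every sample,
$$
\widehat{\mathcal R}\big(\{x\mapsto F(W^\top x):W\in\mathcal W\}\big)\lesssim\frac{\sup_{W\in\mathcal W}\Phi(W)}{\sqrt n}.
$$

The proof sorts features by eigenvalue and classes by how often they influence $F$. An error in entry $(l,k)$ of $W$ is charged, roughly, to the $l$-th eigenvalue if $l\ge k$ and to the $k$-th class frequency otherwise. Both sequences are summable, which removes the logarithms.

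**Corollary 1 (Excess risk bound).** Let $1\le p<2$ and let Assumption 1 hold. The loss class of $\mathcal H_p$ satisfies $\widehat{\mathcal R}\le C_pL\Lambda^{1-1/p}/\sqrt n$, where $C_p\lesssim(2-p)^{-3}$. With probability at least $1-\delta$, every empirical risk minimizer $\widehat h\in\mathcal H_p$ satisfies
$$
\mathcal E(\widehat h)-\inf_{\mathcal H_p}\mathcal E\lesssim L\,\frac{C_p\Lambda^{1-1/p}+\sqrt{\log(1/\delta)}}{\sqrt n}.
$$

For $p=1$ and these losses, this establishes the worst-case rate stated in [1] when $u=0$.

### 4.2. Lower Bound for Every Norm

**Theorem 2 (A low-rank example).** There are absolute constants $c_0\in(0,1]$ and $C_0\ge2$ with the following property. For an integer $k\ge1$, put
$$
m=\lceil c_0k\log(ek)\rceil,\qquad D=\lfloor1+C_0\log k\rfloor.
$$
There are $x_1,\dots,x_m$ in the unit ball of $\mathbb R^D$, all with first coordinate $1/\sqrt3$, such that every $S\subseteq[m]$ admits a matrix $V_S=[v_1,\dots,v_k]$ with $\|v_j\|_2\le56$ and
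$$
\max\{0,\langle v_1,x_i\rangle,\dots,\langle v_k,x_i\rangle\}=\mathbf 1_S(i)\qquad(i\in[m]).
$$

The matrix has $kD$ entries and fits a constant multiple of $kD$ arbitrary bits at a constant margin.

To apply this, let $\beta(r)=\max\{\Psi(\sigma):\sigma\in\mathbb R^r,\ \|\sigma\|_2\le1\}$.

**Theorem 3 (Lower bound).** For all $\Psi,n,K,d$ and $u$,
$$
\min\{\mathfrak R_n(\Psi),\ \mathfrak M_{n,u}(\Psi)\}\gtrsim\frac{\sqrt\Lambda}{\beta(\Lambda)\sqrt n}.
$$

**Corollary 2 (Optimality of the trace norm).** The following statements are equivalent.

1. There is $c>0$ such that $\|W\|_\Psi\ge c\|W\|_*$ for all matrices of all sizes.
2. $\sqrt n\,\mathfrak R_n(\Psi)$ is bounded over $n,K,d$.
3. $\sqrt n\,\inf_u\mathfrak M_{n,u}(\Psi)$ is bounded over $n,K,d$.

**Corollary 3 (Exact rates).** For $1\le p<2$, up to constants depending only on $p$,
$$
\mathfrak R_n(\ell_p)\asymp\mathfrak M_{n,u}(\ell_p)\asymp\frac{\min\{d,\log K,\log n\}^{1-1/p}}{\sqrt n}.
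$$

**Remark 1.** A vanishing tail sum does not by itself remove the complexity. For $\theta\le\Lambda$, the margin class of $\{W:\operatorname{rank}W\le\theta,\ \|W\|_F\le1\}$ has worst-case complexity of order $\sqrt{\theta/n}$. The upper bound follows from $\|W\|_*\le\sqrt\theta$. The lower bound is Theorem 3 in dimension $\theta$.

### 4.3. Lower Bound Without Noise

Fast rates usually require a variance condition, which holds automatically when a bounded nonnegative loss has optimal risk zero. With many classes, even this is insufficient.

**Theorem 4 (Noise-free lower bound).** Let $1\le p<2$, let $n$ exceed an absolute constant, and suppose $K\ge n$ and $d\ge1+C_0\log n$. There is one marginal distribution, supported in dimension $O(\log n)$, for which both statements below hold.

1. For $\ell_{\max}$ and every learner, even one that knows the marginal, some labeling has $\inf_{\mathcal H_p}\mathcal E=0$ and $\mathbb E\,\mathcal E(\widehat h)\gtrsim(\log n)^{1-1/p}/\sqrt n$.
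2. For the hinge loss $(1/4-\operatorname{mar})_+$, some labeling has $\inf_{\mathcal H_p}\mathcal E=0$, yet every sample admits an empirical risk minimizer in $\mathcal H_p$ of risk $\gtrsim(\log n)^{1-1/p}/\sqrt n$.

**Remark 2.** For $p=1$, Corollary 1 of [1] would give $O(\log n/n)$ on these problems, because the kernel has rank $O(\log n)$. The true order is $1/\sqrt n$. That statement therefore cannot be repaired by setting $u=0$ and adding a variance condition.

## 5. Comparisons with Related Work

Table 1 lists complexity bounds for the multi-class margin class.

| Bound | Trace norm | Schatten norm, $1<p<2$ |
|---|---|---|
| Vector contraction [6] | $O(\sqrt{K/n})$ | $O(\sqrt{K/n})$ |
| Covering numbers [5] | $O(\log^{3/2}(nK)/\sqrt n)$ | $O(\log^{3/2}(nK)/\sqrt n)$ |
| Scalar lower bound | $\Omega(1/\sqrt n)$ | $\Omega(1/\sqrt n)$ |
| Corollary 3 | $\Theta(1/\sqrt n)$ | $\Theta(\Lambda^{1-1/p}/\sqrt n)$ |

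*Table 1. Worst-case Rademacher complexity over unit balls.*

The earlier rates do not distinguish the two columns. Since $\|W\|_*\le\sum_k\|w_k\|_2$, our bound also removes the logarithmic dependence on $K$ for the block $\ell_{2,1}$ constraint discussed in [5].

## 6. Conclusion

Among unitarily invariant norms, the trace norm is, up to equivalence, the only one under which multi-class margins have the worst-case complexity of a single linear function. Moving to the Schatten $p$-norm, $p<2$, costs a factor of order $\Lambda^{1-1/p}$.

Three limitations remain. 1) Our upper bound does not match the lower bound at $p=2$. 2) For the hinge loss, the lower bounds concern Rademacher complexity and worst-case empirical risk minimizers. This is unavoidable, because regularization attains $O(1/\sqrt n)$ for convex Lipschitz losses [18]. The lower bounds for all algorithms use the nonconvex loss $\ell_{\max}$. 3) The constants in Theorem 2 are very poor, and we have not optimized them.

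## Appendix A. Proof

### A.1. Proof of Theorem 1

Write $\|f\|_n^2=\frac1n\sum_if_i^2$, $J=\lceil\log_2n\rceil$ and $\eta_j=2^{-j}$. The first lemma is a form of the chaining argument in [13].

**Lemma 1.** Let $\mathcal F\subset\mathbb R^n$ satisfy $\|f\|_n\le1$ for all $f\in\mathcal F$. For $j\in[J]$, let $P_j$ and $Q_{j,f}$ be distributions on $\mathbb R^n$, where $P_j$ does not depend on $f$. Put $H_j=\mathrm{KL}(Q_{j,f}\|P_j)$ and $D_j=\mathbb E_{g\sim Q_{j,f}}\|g-f\|_n^2$. Then
$$
\sqrt n\,\widehat{\mathcal R}(\mathcal F)\le3+3\sup_f\sum_{j=1}^J\big(\eta_jH_j+D_j/\eta_j\big).
$$

*Proof.* Let $X(f)=n^{-1/2}\sum_i\epsilon_if_i$. Let $P_0=Q_{0,f}$ be the point mass at $0$, so that $H_0=0$ and $D_0\le1$. Define
$$
Z_j=\iint\exp\Big(\frac{X(g-g')}{\eta_j}-\frac{\|g-g'\|_n^2}{2\eta_j^2}\Big)\,dP_j(g)\,dP_{j-1}(g').
$$
Then $\mathbb E_\epsilon Z_j\le1$, so $\mathbb E_\epsilon\log Z_j\le0$.

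Draw $g_j\sim Q_{j,f}$ independently. For fixed signs, the Donsker–Varadhan inequality gives
$$
\mathbb E_gX(g_j-g_{j-1})\le\eta_j(H_j+H_{j-1})+\frac{D_j+D_{j-1}}{\eta_j}+\eta_j\log Z_j.
$$
Also $\mathbb E_gX(f-g_J)\le\sqrt{nD_J}\le D_J/\eta_J+1/4$. Add these inequalities, take the supremum over $f$, and average over the signs. ∎

**Lemma 2.** Fix a matrix shape with both sides at most $2N$, a rank bound $r\ge1$, and $0<\varepsilon\le a$. There is a set of pairs $(M',\delta')$ with $\|\delta'\|_2\le\varepsilon$, of log-cardinality $\lesssim Nr\log(ea/\varepsilon)$, with the following property. For every $M$ of rank at most $r$ with $\|M\|_F\le a$, some pair satisfies $\|(M-M')_k\|_2\le\delta'_k$ for all columns $k$.

*Proof.* By [15, Lemma 3.1], the $n_1\times n_2$ matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(n_1+n_2+1)r}$. Discretizing the norm gives an $\varepsilon/2$-net of the required size.

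Round each column error up to a multiple of $\varepsilon/(2\sqrt{2N})$ to obtain $\delta'$. Then $\|\delta'\|_2\le\varepsilon$. The integer multipliers sum to at most $4N$, so there are at most $2^{6N}$ choices of $\delta'$. ∎

*Proof of Theorem 1.* By rescaling, and by subtracting a constant from $F$, assume $\sup_{\mathcal W}\Phi\le1$ and $F(0)=0$. Then $\|W\|_F\le1$, and $f=(F(W^\top x_i))_i$ satisfies $\|f\|_n\le1$.

Projecting onto the span of the sample does not increase singular values, so assume $d<\infty$. Choose coordinates in which
$$
\frac1n\sum_ix_ix_i^\top=\operatorname{diag}(\lambda_l),\qquad \lambda_1\ge\lambda_2\ge\cdots,\qquad \sum_l\lambda_l\le1.
$$

**First step: decomposition.** Fix $W$ and choose subgradients $\pi_i\in\partial F(W^\top x_i)$. They satisfy $\|\pi_i\|_1\le1$. Put
$$
p_k=\frac1n\sum_i|\pi_{ik}|+\|w_k\|_2^2,\qquad\text{so that}\quad\sum_kp_k\le2.
$$
Permuting columns changes neither $f$ nor $\Phi(W)$, so assume $p_1\ge p_2\ge\cdots$. Extend both sequences by zeros. For $m\ge0$, let
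$$
I_m=\{2^m,\dots,2^{m+1}-1\},\qquad \mu_m=p_{2^m}+\lambda_{2^m}+4^{-m}.
$$
Monotonicity gives $\sum_m2^m\mu_m\le8$.

Partition the entries $(l,k)\in[d]\times[K]$ into the rectangles
$$
A_m=\{l<2^m,\ k\in I_m\},\qquad B_m=\{l\in I_m,\ k<2^{m+1}\}.
$$
For $R\in\{A_m,B_m\}$, write $N_R=2^m$ and $\mu_R=\mu_m$, and let $W_R$ be the corresponding submatrix.

Split the singular value decomposition of $W_R$ into mutually orthogonal *layers* $W_{R,s}$, $0\le s\le m$. Layer $s$ contains the terms with index in $I_s$. Put
$$
a_{R,s}=\|W_{R,s}\|_F,\qquad \omega_{R,s}=a_{R,s}\sqrt{N_R\mu_R}.
$$

Let $W'$ be a best approximation to $W$ of rank less than $2^s$. Every submatrix of $W'$ also has rank less than $2^s$, so $a_{R,s}\le T_{2^s}(W_R)\le\|(W-W')_R\|_F$. Hence $\sum_Ra_{R,s}^2\le T_{2^s}(W)^2$. Since $\sum_RN_R\mu_R\le16$, the Cauchy–Schwarz inequality gives
$$
\sum_{R,s}\kappa_s\omega_{R,s}\le4\Phi(W)\le4.\tag{1}
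$$

**Second step: approximation at scale $\eta=2^{-j}$.** Replace all rectangles with $m>2j$ by zero. For each remaining layer, suppress the subscripts and put
$$
r=2^s,\qquad \nu=\min\{r,q\},\qquad t=\frac{\omega}{\eta N}.
$$
Assign the layer a status and a charge as follows.

| Range | Status | Charge |
|---|---|---|
| $t\le\sqrt\nu$ | dropped | $\omega t=\mu a^2/\eta$ |
| $\sqrt\nu<t\le r/\sqrt\nu$ | perturbed | $\omega\sqrt\nu$ |
| $t>r/\sqrt\nu$ | quantized | $\omega\frac rt\log\frac{et}{\sqrt r}=\eta Nr\log\frac{et}{\sqrt r}$ |

A layer can be perturbed only if $r>q$, and then $\nu=q$.

*Dropped layers* are replaced by zero. For $k\in I_m$ with $m\le2j$, let $\delta_k^0\in[\eta,1]$ be the least power of two that bounds both $\eta$ and the norm of column $k$ in the dropped part of $W_{A_m}$.

Before continuing, permute the columns within each $I_m$ so that $\delta^0_k$ is nonincreasing there. This preserves $f$, the rectangles, the ranks and norms of the layers, and the bound $p_k\le\mu_m$ on $I_m$.

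*Quantized layers* are replaced using Lemma 2. The radius is $a$ rounded up to a power of two. The accuracy $\varepsilon_{R,s}$ is $a\sqrt r/t=\eta\sqrt{Nr/\mu}$ rounded down to a power of two. This also supplies error bars $\delta'_{R,s,k}$.

*Perturbed layers* in $R$ are added together to form $Y_R$. We replace $Y_R$ by $Y_R+\tau_RG_R$, where the $G_R$ are independent standard Gaussian matrices. Here $\tau_R$ is
$$
\big(\eta\|Y_R\|_F/\sqrt{qN_R\mu_R}\big)^{1/2}
$$
rounded down to a power of two. If $R$ has no perturbed layer, set $\tau_R=0$.

Call the resulting matrix $\widetilde W$. Put
$$
\delta_k=\delta_k^0+\sum_{s\text{ quantized}}\delta'_{A_m,s,k}+2\tau_{A_m}\sqrt m\qquad(k\in I_m,\ m\le2j),
$$
and $\delta_k=\eta$ for all other $k$. Let $Q_{j,f}$ be the law of the vector $g$ given by
$$
g_i=\min\{F(v):|v_k-\langle\widetilde w_k,x_i\rangle|\le\delta_k\text{ for all }k\}.\tag{2}
$$

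**Third step: the prior.** The *header* consists of the statuses, radii, accuracies, noise levels and the numbers $\delta_k^0$.

For the retained rectangles, $N\le\eta^{-2}$, $\mu\le4$ and $\eta^2\le N\mu\le8$. A layer that is not dropped has $\eta/2\le a\le1$, and a perturbed layer has $q<r\le N$. Consequently every radius, accuracy and nonzero noise level is a power of two in $[\eta^4,1]$. There are $O(j^2)$ such parameters.

On each $I_m$, the monotone sequence $\delta^0$ has at most $(2^m+1)^{j+1}$ possibilities. All headers therefore belong to a set of size $e^{O(j^3)}$ that does not depend on $W$.

To define $P_j$, draw a header uniformly and then draw each net element uniformly. Use $\tau_RG_R$ in place of $Y_R+\tau_RG_R$, and apply (2). The chain rule and data processing give
$$
H_j\lesssim j^3+\sum_{\text{quantized}}Nr\log\frac{et}{\sqrt r}+\sum_{R:\tau_R>0}\frac{\|Y_R\|_F^2}{\tau_R^2}.\tag{3}
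$$

**Fourth step: the error.** Write $\widetilde W-W=\Delta^A+\Delta^B$, according to the two kinds of rectangle. Define
$$
b_i=\max_k\big(|\langle\Delta_k^A,x_i\rangle|-\delta_k\big)_++\max_k|\langle\Delta_k^B,x_i\rangle|.
$$
The box in (2) contains a point within $\ell_\infty$ distance $b_i$ of $W^\top x_i$. Thus $g_i\le f_i+b_i$.

Every $v$ in the box satisfies $|v_k-\langle w_k,x_i\rangle|\le2\delta_k+b_i$. The subgradient inequality gives $g_i\ge f_i-b_i-2\sum_k|\pi_{ik}|\delta_k$. Hence
$$
\|g-f\|_n^2\le2\|b\|_n^2+8\sum_kp_k\delta_k^2.\tag{4}
$$

For a retained rectangle, put
$$
e_R^2=\sum_{s\text{ dropped}}a_{R,s}^2+\Big(\sum_{s\text{ quantized}}\varepsilon_{R,s}\Big)^2+qN_R\tau_R^2.
$$
We bound the contributions to (4) in turn.

(a) A nonempty retained $A_m$ has $2^m\le\min\{K,4n^2\}$, so $m\lesssim q$. Since $p_k\le\mu_m$ on $I_m$,
$$
\sum_kp_k\delta_k^2\lesssim\eta^2+\sum_{m\le2j}\mu_me_{A_m}^2.
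$$

(b) If $k\in I_m$ and $m>2j$, then $\|w_k\|_2^2\le p_k\le2^{1-m}\le\eta^2$. Such columns do not contribute to the first maximum in $b_i$.

For the other columns, the first two terms of $\delta_k$ cover the deterministic error. A standard Gaussian $Z$ satisfies $\mathbb E(|Z|-2\sqrt m)_+^2\le e^{-2m}\le\mu_m$. Bounding the maximum by a sum, the first maximum has second moment at most $\sum_m2^m\mu_m\tau_{A_m}^2$.

(c) Let $E$ be the deterministic part of $\Delta^B$. Because the empirical covariance is diagonal,
$$
\frac1n\sum_i\|E^\top x_i\|_\infty^2\le\sum_{l,k}\lambda_lE_{lk}^2\lesssim\eta^2+\sum_{m\le2j}\mu_me_{B_m}^2.
$$
Here the discarded rectangles contribute at most $\eta^2$, since $\lambda_l\le1/l\le\eta^2$ on them.

(d) The random part of $(\Delta^B)^\top x_i$ has at most $\min\{K,8n^2\}$ nonzero coordinates. Each is a centered Gaussian of variance at most $\sum_m\tau_{B_m}^2\sum_{l\in I_m}x_{il}^2$. The expected largest square, averaged over $i$, is therefore $\lesssim q\sum_m2^m\mu_m\tau_{B_m}^2$.

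Together, these estimates give
$$
D_j\lesssim\eta^2+\sum_R\mu_Re_R^2.\tag{5}
$$

**Fifth step: summation over scales.** The rank bounds $r=2^s$ increase geometrically. In each rectangle, therefore,
$$
\frac{\mu}{\eta}\Big(\sum_{\text{quantized}}\varepsilon_{R,s}\Big)^2\le12\sum_{\text{quantized}}\eta Nr.
$$
When $\tau_R>0$, its definition gives
$$
\frac{\eta\|Y_R\|_F^2}{\tau_R^2}+\frac{qN\mu\tau_R^2}{\eta}\lesssim\|Y_R\|_F\sqrt{qN\mu}\le\sum_{\text{perturbed}}\omega\sqrt\nu.
$$
By (3) and (5), $\eta H_j+D_j/\eta$ is at most a constant times the sum of $j^32^{-j}$ and all charges at scale $j$.

Fix a layer. Its parameter $t$ doubles whenever $j$ increases by one, so its total charges are:

- at most $2\omega\sqrt\nu$ while it is dropped;
- at most $\omega\sqrt\nu\,(1+\log_2(r/\nu))$ while it is perturbed;
- $\lesssim\omega\sqrt\nu\sum_{i\ge0}2^{-i}(1+i+\log(r/\nu))$ while it is quantized.

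Their sum is $\lesssim\kappa_s\omega_{R,s}$. By (1), $\sum_j(\eta_jH_j+D_j/\eta_j)\lesssim1$. Lemma 1 finishes the proof. ∎

### A.2. Proof of Corollary 1

Let $\|W\|_p\le1$. Since $T_{2^s}(W)\le\sum_{i\ge s}2^{i/2}\sigma_{2^i}$,
$$
\Phi(W)\le\sum_i2^{i/2}\sigma_{2^i}\sum_{s\le i}\kappa_s.
$$
The inner sum is always $\lesssim2^{i/2}$. Thus $\Phi(W)\lesssim\|W\|_*\le d^{1-1/p}$.

For $2^i>q$, the inner sum is also $\lesssim\sqrt q\,(1+\log(2^i/q))^2$. Using $\sigma_r\le r^{-1/p}$, we obtain
$$
\Phi(W)\lesssim\sum_{j\le q}\sigma_j+\sqrt q\sum_{2^i>q}2^{i(1/2-1/p)}\Big(1+\log\frac{2^i}q\Big)^2\lesssim\frac{q^{1-1/p}}{(2-p)^3}.
$$
Hence $\Phi(W)\lesssim(2-p)^{-3}\Lambda^{1-1/p}$.

Maurer's inequality [6] states that, for $L$-Lipschitz functions $\chi_i$ and any vector-valued class,
$$
\mathbb E\sup_f\sum_i\epsilon_i\chi_i(f(z_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,a}\epsilon_{ia}f_a(z_i).
$$
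Apply it to the three coordinates in Assumption 1. Theorem 1 handles two of them. The third is $\langle W,x_ie_{c(y_i)}^\top\rangle$, which has complexity at most $\sup\|W\|_F/\sqrt n\le1/\sqrt n$. This proves the complexity bound.

The excess risk bound follows by symmetrization and McDiarmid's inequality, since the losses of two hypotheses differ by at most $2\sqrt3L$. ∎

### A.3. Proof of Theorem 2

Put $b=\lfloor(\log_2k)/520\rfloor$. If $b=0$, a sufficiently small $c_0$ makes $m=1$. We may then take $x_1=e_1/\sqrt3$ and $v_j=\sqrt3\,\mathbf 1_S(1)e_1$. Assume from now on that $b\ge1$.

**First step: codes.** For every $i\ge1$, the Garcia–Stichtenoth tower [19] provides a function field over $\mathbb F_{256}$ of genus at most $16^i$ with at least $15\cdot16^i$ rational places. Choose $G=16^i$ with $b\le G\le16b$. Fix a rational place $P_\infty$ and a set $\Omega$ of $8G$ other rational places.

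By the Riemann–Roch theorem, $\mathcal L(2GP_\infty)$ contains a subspace $\mathcal A$ of dimension $b$. Let $\mathcal B=\mathcal L(4GP_\infty)$. Then:

- products of two elements of $\mathcal A$ belong to $\mathcal B$;
- a nonzero element of $\mathcal B$ vanishes on at most half of $\Omega$;
- $|\mathcal B|\le256^{4G+1}\le2^{520b}\le k$.

**Second step: shattering by lines.** Let $T=8b$, so that $|\mathcal A|=2^T$. Choose $\mathcal A_0\subset\mathcal A$ of size $T$. The *points* are the pairs $(a,z)\in\mathcal A_0\times\mathcal B$. For $(f,g)\in\mathcal A\times\mathcal B$, the corresponding *line* is
$$
\{(a,af+g):a\in\mathcal A_0\}.
$$
Since we work in a field, distinct lines share at most one point. A uniformly random line contains a given point with probability $1/|\mathcal B|$.

Draw $k_0=|\mathcal B|/4$ lines independently and uniformly. If a line is not drawn but lies in their union, its $T$ points must be covered by $T$ different draws. This has probability at most $(k_0/|\mathcal B|)^T=4^{-T}$. The expected number of such lines is at most $2^T|\mathcal B|4^{-T}\le k_0/2$.

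Thus, with probability at least $1/2$, the union contains at most $2k_0$ lines. Each such union arises from at most $(2k_0)^{k_0}$ sequences of draws. The number of distinct unions is therefore at least
$$
\frac12\Big(\frac{2^T|\mathcal B|}{2k_0}\Big)^{k_0}\ge2^{Tk_0}=2^{T|\mathcal B|/4}.
$$
There are $T|\mathcal B|$ points, and the binary entropy of $1/25$ is less than $1/4$. By the Sauer–Shelah lemma, unions of $k_0$ lines shatter a set $U$ with $|U|\ge T|\mathcal B|/25\ge bk_0$.

**Third step: Euclidean embedding.** Use coordinates indexed by $\Omega\times\mathbb F_{256}^2$. Represent the point $(a,z)$ by the unit vector $\xi$ proportional to the indicator of
$$
\{(P,s,t):z(P)=a(P)s+t\}.
$$
Represent the line $(f,g)$ by the unit vector $\zeta$ proportional to the indicator of $\{(P,f(P),g(P)):P\in\Omega\}$.

Then $16\langle\xi,\zeta\rangle$ is the fraction of $\Omega$ on which $z-af-g$ vanishes. It equals $1$ for an incident pair and is at most $1/2$ otherwise.

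Take $\lfloor k/k_0\rfloor$ copies of this configuration. Tag them with unit vectors in dimension $O(\log k)$ whose pairwise inner products are at most $1/2$; normalized random sign vectors suffice. For a point of $U$ with tag $\tau$ and a line with tag $\tau'$, put
$$
x=(1,\xi,\tau)/\sqrt3,\qquad v=\sqrt3\,(-3,32\zeta,2\tau').
$$
Then $\|x\|_2=1$, $\|v\|_2\le56$, and
$$
\langle v,x\rangle=32\langle\xi,\zeta\rangle+2\langle\tau,\tau'\rangle-3.
$$
This equals $1$ for an incident pair in the same copy and is at most $0$ otherwise.

Choose $k_0$ suitable lines in each copy, and pad with zero columns. This realizes every subset of a set of at least $bk/2$ points. The dimension is $O(\log k)$, so suitable constants $c_0$ and $C_0$ give the theorem. ∎

### A.4. Proof of Theorem 3

Apply Theorem 2 with $k=\lfloor e^{(\Lambda-1)/C_0}\rfloor$. Then $D\le\Lambda$, $\log(ek)\gtrsim\Lambda$ and $k\le\sqrt{\min\{n,K\}}$. In particular, $k+2\le K$ and $m\le k^2\le n$.

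Let $W_S$ be $\gamma V_S$ padded with zeros, where $\gamma=1/(56\sqrt k\,\beta(\Lambda))$. Its rank is at most $\Lambda$, so $\|W_S\|_\Psi\le1$. Moreover,
$$
\max_j(W_S^\top x_i)_j=\gamma\mathbf 1_S(i),\qquad \gamma\sqrt m\gtrsim\frac{\sqrt\Lambda}{\beta(\Lambda)}.\tag{6}
$$

**Rademacher complexity.** Repeat each $x_i$ exactly $t=\lfloor n/m\rfloor$ times, fill the sample with zero inputs, and give every example the label $K$. The margin at $x_i$ is $-\gamma\mathbf 1_S(i)$. Khintchine's inequality gives
$$
\mathfrak R_n(\Psi)\ge\frac{\gamma m}{2n}\,\mathbb E\Big|\sum_{j\le t}\epsilon_j\Big|\ge\frac\gamma4\sqrt{\frac mn}.
$$

**Minimax risk.** We use Assouad's argument. Let the marginal be uniform on $x_1,\dots,x_m$, and put $\alpha=\frac14\sqrt{m/n}$. Given $S$ and $x_i$, the label is $\gamma\mathbf 1_S(i)$ with probability $(1+\alpha)/2$, and is the other element of $\{0,\gamma\}$ otherwise.

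By (6), $W_S$ is Bayes optimal. Clipping a predicted maximum to $[0,\gamma]$ cannot increase its loss. A clipped prediction $z$ at $x_i$ has conditional excess risk $\alpha|z-\gamma\mathbf 1_S(i)|$.

Changing whether $i\in S$ changes the law of the labeled sample by KL divergence at most $3n\alpha^2/m=3/16$. The unlabeled sample is unaffected. By Pinsker's inequality, the total variation distance is at most $1/2$.

Averaging over uniform $S$ and $i$, every learner has expected excess risk at least $\alpha\gamma/4$. Both claims now follow from (6). ∎

### A.5. Proof of Corollaries 2 and 3

For Corollary 3, the upper bounds follow from the complexity bound in Corollary 1 and symmetrization. The lower bounds follow from Theorem 3 with $\beta(r)=r^{1/p-1/2}$.

In Corollary 2, statement 1 implies the other two by the case $p=1$ and rescaling.

Conversely, let $\varphi(r)=\Psi(1,\dots,1)$ with $r$ ones. For a unit vector $\sigma\in\mathbb R^r$ and $t>0$, we have $|\sigma_j|\le t+\sigma_j^2/(4t)$. Therefore $\Psi(\sigma)\le t\varphi(r)+1/(4t)$, and optimizing over $t$ gives $\beta(r)\le\sqrt{\varphi(r)}$.

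Since $\Lambda$ can be any positive integer, Theorem 3 shows that either statement 2 or statement 3 forces $\varphi(r)\ge cr$ for some $c>0$ and all $r$. For a matrix of rank $r$, averaging the cyclic shifts of its singular values gives
$$
\|W\|_\Psi\ge\frac{\varphi(r)}r\|W\|_*\ge c\|W\|_*.\qquad∎
$$

### A.6. Proof of Theorem 4

Take the least $k$ for which Theorem 2 gives $m\ge2n$. For large $n$, we have $k\asymp n/\log n$ and $k\le n-2$, so $D\le d$. Let the marginal be uniform on $2n$ of the points. Put
$$
\gamma=\frac1{56\sqrt k\,D^{1/p-1/2}}\gtrsim\frac{(\log n)^{1-1/p}}{\sqrt n},
$$
and let $W_S$ be $\gamma V_S$ padded with zeros. Then $\|W_S\|_p\le1$.

For statement 1, choose $S$ uniformly and label $x_i$ by $\gamma\mathbf 1_S(i)$. The matrix $W_S$ has zero risk. At least half of the points are absent from the labeled sample, and their labels remain uniform on $\{0,\gamma\}$. Every learner thus has average risk at least $\gamma/4$.

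For statement 2, give every point the label $K$ and put
$$
W'_S=\tfrac12W_S+\tfrac{\sqrt3}4e_1e_K^\top.
$$
Then $\|W'_S\|_p\le1$, and the loss at $x_i$ is $\frac\gamma2\mathbf 1_S(i)$. The choice $S=\varnothing$ has zero risk. Choosing $S$ to be the set of unobserved points gives zero empirical loss and risk at least $\gamma/4$. ∎

## References

[1] J. Li, Y. Liu, W. Wang. Semi-supervised vector-valued learning: improved bounds and algorithms. arXiv:1909.04883.

[2] K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2001.

[3] Y. Amit, M. Fink, N. Srebro, S. Ullman. Uncovering shared structures in multiclass classification. *ICML*, 2007.

[4] C. Xu, T. Liu, D. Tao, C. Xu. Local Rademacher complexity for multi-label learning. *IEEE Trans. Image Processing*, 2016.

[5] Y. Lei, Ü. Dogan, D.-X. Zhou, M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Information Theory*, 2019.

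[6] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[7] R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.

[8] M. Schliserman, T. Koren. Complexity of vector-valued prediction: from linear models to stochastic convex optimization. arXiv:2412.04274.

[9] D. Eisenstat, D. Angluin. The VC dimension of k-fold union. *Information Processing Letters*, 2007.

[10] M. Csikós, N. Mustafa, A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 2019.

[11] I. Attias, A. Kontorovich. Fat-shattering dimension of k-fold aggregations. arXiv:2110.04763.

[12] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, R. Urner. When can unlabeled data improve the learning rate? *COLT*, 2019.

[13] J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

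[14] J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.

[15] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Information Theory*, 2011.

[16] A. Chattopadhyay, S. Lovett, M. Vinyals. Equality alone does not simulate randomness. *CCC*, 2019.

[17] A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.

[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[19] A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.
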